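\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\msc}{\mu_{\mathrm{sc}}}
\DeclareMathOperator{\mse}{MSE}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dil}{dil}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[The Best Constant in Nuclear Norm Bounds]{The Best Constant in Nuclear Norm Bounds for Matrix Estimation with Unknown Noise Variance}
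\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe an $n\times n$ matrix $X=M+\sigma A$, where the entries of $A$ are i.i.d.\ from a known standardized sub-Gaussian law with Fisher information $J$. The only assumption on $M$ is $\|M\|_*\le R$, where $\sqrt n\ll R/\sigma\ll n^{3/2}$. The minimax mean squared error is of order $\sigma R/n^{3/2}$, and we study its leading constant. We prove that the constant is $\sqrt{32/(27J)}$ whenever $J\le2$. This formula fails for large $J$: the constant is never below $1/2$, and it equals $1/2$ exactly when $J=\infty$. For $2<J<\infty$ our bounds do not match. Estimators that use neither $\sigma$ nor $R$ come arbitrarily close to the upper bounds.
\end{abstract}
\maketitle

\section{Introduction}
Let $M$ be an unknown $n\times n$ matrix and let $X=M+\sigma A$ be observed. Here $A$ has i.i.d.\ sub-Gaussian entries of mean zero and variance one, and the noise level $\sigma$ is unknown. We judge an estimator $\hat M$ by
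\[
\mse(\hat M)=\frac1{n^2}\,\ee\|\hat M-M\|_F^2 .
\]

Chatterjee \cite{Chatterjee} showed that the error of Universal Singular Value Thresholding (USVT) is controlled by the nuclear norm $\|M\|_*$, whatever the rank of $M$. Azadkia \cite{Azadkia} treated unknown $\sigma$ and general sub-Gaussian noise by combining USVT with the median estimator of $\sigma$ from \cite{GD}. Written for a square matrix, the bound in \cite{Azadkia} is
\begin{equation}\label{source}
C_0\,\frac{\sigma\|M\|_*}{n^{3/2}}
\end{equation}
plus a term that pays for estimating $\sigma$. The added term is larger than \eqref{source} by a factor of order at least $\sqrt n$. A penalized approach to unknown $\sigma$ is given in \cite{KG}.

Gavish and Donoho \cite{GD} computed $C_0$ for several spectral rules when the rank is fixed. It is about $3.70$ for USVT with threshold $2.02\,\sigma\sqrt n$, and $\sqrt3$ for the best hard threshold. The optimal shrinker of \cite{SN,GD2} has asymptotic loss $\theta^2$ at a normalized singular value $\theta\le1$, and $2-\theta^{-2}$ at $\theta\ge1$. Its constant is therefore\footnote{Table III in the arXiv version of \cite{GD} lists $1$. Maximizing with their formula (21) gives $c_*$.}
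\[
c_*:=\max_{\theta\ge1}\frac{2-\theta^{-2}}{\theta}=\sqrt{\frac{32}{27}}=1.0886\ldots
\]
For Gaussian noise, Bayes risks at sublinear rank are studied in \cite{PBM}.

When the noise is not Gaussian, spectral rules can be beaten. Applying the score function to each entry reduces the effective variance from $\sigma^2$ to $\sigma^2/J$, where $J$ is the Fisher information \cite{LKZ,KXZ,PWBM}. The work closest to ours is that of Montanari, Ruan and Yan \cite{MRY}, who proved that this device is minimax in operator norm for incoherent matrices of fixed rank. Random signals of extensive rank are considered in \cite{He,Rot}. The argument for the score function is a Taylor expansion, and it needs the entries of $M$ to be small. A bound on $\|M\|_*$ gives no such control, and it allows the rank to grow.

In this paper we ask how small $C_0$ can be, over all estimators, when $M$ is unrestricted as in \cite{Azadkia}. We take the law of the entries of $A$ as known, and the bound on $\|M\|_*/\sigma$ as large compared with $\sqrt n$ and small compared with $n^{3/2}$. For $J\le2$ the answer is $c_*/\sqrt J$, so the full gain from the Fisher information is available with no incoherence assumption. For large $J$ the gain saturates: $C_0$ is at least $1/2$, with equality if and only if $J=\infty$. In the two cases $J\le2$ and $J=\infty$, not knowing $\sigma$ costs nothing to first order.

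The upper bound has two main steps. First, a pilot estimator removes the large entries of $M$ everywhere except in $o(n)$ rows and columns. This leaves a problem in which those rows and columns are noisier than the rest. Second, a matrix inequality shows that the extra noise does not increase the worst case risk, as long as the ratio of the variances is at most two.

Section~\ref{main} contains the theorems and the estimator, Section~\ref{examples} gives examples, and Section~\ref{proofs} contains the proofs.

\section{Set up and Main Results}\label{main}
Fix the law of a generic entry $a$ of $A$. We write the radius of the nuclear norm ball as $R=r\sigma\sqrt n$, where $r=r_n$ is an integer with
\begin{equation}\label{regime}
r\to\infty,\qquad r/n\to0 .
\end{equation}
Then $\sigma R/n^{3/2}=\sigma^2r/n$. The rank of $M$ is not restricted. Let $\underline C$ and $\overline C$ be the lower and upper limits, as $n\to\infty$, of
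\[
\frac n{\sigma^2r}\ \inf_{\hat M}\ \sup_{\|M\|_*\le r\sigma\sqrt n}\mse(\hat M).
\]
In this infimum the estimator may use $\sigma$, $r$ and the law of $a$.

\subsection{Definitions and Notation}
The singular values of a matrix $B$ are $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$. We put $\|B\|=\lambda_1(B)$, $\|B\|_*=\sum_i\lambda_i(B)$ and $\langle B,B'\rangle=\tr B^TB'$. The symbol $\preceq$ is the semidefinite order, and $P_{\cE}$ is the orthogonal projection onto a subspace $\cE$. The symmetric dilation of $B$ is $\dil(B)=\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$. Functions act on symmetric matrices through the eigenvalues, except for $\psi$ below and functions derived from it, which act entrywise.

Let $\msc$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are $U_0=1$, $U_1=x$, $U_{j+1}=xU_j-U_{j-1}$. For $y\notin[-2,2]$, its Stieltjes transform $g(y)=\int(y-x)^{-1}d\msc(x)$ is the root of $g+1/g=y$ with $|g|<1$.

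\begin{definition}
The Fisher information $J$ of $a$ is given by
\[
1/J=\inf\{\ee\psi(a)^2:\ \psi\in C_c^\infty(\rr),\ \ee\psi'(a)=1\}.
\]
\end{definition}
It is finite exactly when $a$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and then it equals this integral \cite[Theorem 4.2]{Huber}. We always have $J\ge1$, with equality only for Gaussian noise.

\begin{definition}
Let $0<\epsilon<1$. Let $\cD_k$ be the set of matrices $D=F\Gamma G^T$ such that $F,G\in\rr^{n\times k}$ have at most $\epsilon n$ nonzero entries in each column, and
\[
\|F\|_F\le1,\qquad\|G\|_F\le1,\qquad\|\Gamma\|\le1,\qquad\|D\|_F\le k^{-1/2}.
\]
Define $\|B\|_\epsilon=\sup\{\langle B,D\rangle:D\in\cD_k,\ 1\le k\le\epsilon n\}$.
\end{definition}

\subsection{Lower bound}
\begin{theorem}\label{lower}
Let $a$ be sub-Gaussian with mean zero, variance one and Fisher information $J\in[1,\infty]$. Under \eqref{regime},
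\[
\underline C\ge\max\Big\{\frac12,\ \frac{c_*}{\sqrt J}\Big\}.
\]
Moreover, $\underline C>1/2$ if $J<\infty$.
\end{theorem}

\subsection{Estimation of $M$}
Choose $s\in(J^{-1/2},2]$ and $\psi\in C_c^\infty(\rr)$ with $\ee\psi'(a)=1$ and $v:=\Var\psi(a)\le s^2$. Choose small $\eta,\epsilon\in(0,1)$, and put $\nu=s^{-2}$ and $T=\lceil1/\eta\rceil$. Let $\chi:\rr\to[0,1]$ be continuous, equal to $0$ for $|y|\le2+\eta^2/4$ and to $1$ for $|y|\ge2+\eta^2/2$.

\begin{enumerate}
\item As in \cite{GD,Azadkia}, let $\hs=\operatorname{med}(\lambda_i(X))/\sqrt{n\mu_1}$, where $\mu_1$ is the median of the Marchenko--Pastur law of ratio one. If $\hs=0$, return $X$. Otherwise let $\bar M$ minimize $\|\bar M\|_*$ subject to
\[
\|X-\bar M\|\le3\hs\sqrt n,\qquad\|X-\bar M\|_\epsilon\le\epsilon^{1/3}\hs\sqrt n .
\]
Break ties by least Frobenius norm, and put $\bar X=X-\bar M$.

\item Let $X^c$ be $X$ with its singular values capped at $\epsilon^{-9}\hs\sqrt n$. Call row $i$ \emph{heavy} if
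\[
\|X^c_i\|>(1+\epsilon^4)\hs\sqrt n\quad\text{or}\quad\|\bar X_i-X^c_i\|>\epsilon^2\hs\sqrt n,
\]
and \emph{light} otherwise. Classify the columns in the same way.

\item Let $Y=X$ in heavy rows and columns. On the remaining \emph{light block}, let
\[
Y=\bar M+\hs\,\psi(\bar X/\hs)+\hs\sqrt{s^2-v}\ \Xi,
\]
where $\Xi$ is a matrix of independent random signs.

\item Put $\cY=\dil(Y)/(s\hs\sqrt n)$. Let the columns of $\Phi_0$ be the coordinate vectors of $\rr^{2n}$ indexed by the heavy rows and columns. Let $P=\Phi_0\Phi_0^T$, $P^\perp=I-P$ and $\cY_1=P^\perp\cY P^\perp$. Define
\begin{gather*}
\Phi_t=U_{t-1}(\cY_1)P^\perp\cY\Phi_0\quad(t\ge1),\qquad Q=\chi(\cY_1),\qquad Q'=(g\chi)(\cY_1),\\
\Phi=(\Phi_0,\Phi_1,\dots,\Phi_T),\qquad\Phi'=(0,\nu\Phi_0,\Phi_1,\dots,\Phi_{T-1}),\\
\Lambda=\big(\Phi^T(I-Q)\Phi\big)^{-1}\Phi^T(I-Q),
\end{gather*}
where eigenvalues below $1/8$ are raised to $1/8$ before inverting. Set
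\begin{gather*}
\Pi=Q+(\Phi-Q\Phi)\Lambda,\qquad\Pi'=Q'+(\Phi'-Q'\Phi)\Lambda,\\
\Theta(\cY)=\Pi\cY\Pi-\Pi\Pi'-\Pi'^T\Pi .
\end{gather*}

\item With $\varphi(x)=\operatorname{sign}(x)\min\{(|x|-\eta)_+,6/s\}$, return
\[
\hat M=\bar M+s\hs\sqrt n\ \Big[\varphi\Big(\Theta(\cY)-\frac{\dil(\bar M)}{s\hs\sqrt n}\Big)\Big]_{12},
\]
where $[\,\cdot\,]_{12}$ is the upper right $n\times n$ block.
\end{enumerate}

Step 1 is a matrix Dantzig selector \cite{CP} with one extra constraint. Step 4 compresses the data to a space generated by the heavy coordinates and the outlying eigenvectors, and then subtracts the noise in that space. If nothing is heavy, it reduces to the optimal shrinker $\sqrt{y^2-4}$, cut off near the edge. Its analysis borrows the Onsager correction and the state evolution of approximate message passing \cite{BM,PKK}. The use of a known set of coordinates to improve on shrinkage appears in \cite{Leeb}.

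\begin{theorem}\label{upper}
Let $a$ be as in Theorem~\ref{lower} and let $\delta>0$. There are $s,\psi,\eta,\epsilon$, depending only on $\delta$ and the law of $a$, such that for every sequence $r$ satisfying \eqref{regime},
\[
\limsup_{n\to\infty}\ \sup_{\sigma>0}\ \sup_{\|M\|_*\le r\sigma\sqrt n}\ \frac{n}{\sigma^2r}\mse(\hat M)\le\min\Big\{\frac{c_*}{\sqrt{\min(J,2)}},\ \frac12+\frac{c_*}{\sqrt J}\Big\}+\delta .
\]
\end{theorem}

The two theorems together give the following.

\begin{corollary}
Under the same assumptions, $1/2\le\underline C\le\overline C\le c_*$, and:
\begin{enumerate}
\item[(a)] if $J\le2$, then $\underline C=\overline C=\sqrt{32/(27J)}$;
\item[(b)] $\underline C=\overline C=1/2$ if and only if $J=\infty$;
\item[(c)] $\overline C=c_*$ if and only if the noise is Gaussian;
\item[(d)] if $J\ge128/27$, then $\underline C>\sqrt{32/(27J)}$.
\end{enumerate}
\end{corollary}

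We do not determine the constant for $2<J<\infty$, and we do not claim that the number $2$ in (a) is the best possible. We also do not claim that Step 1 can be done in polynomial time.

\section{Examples}\label{examples}
In the table, each law is rescaled to have variance one.
\begin{center}
\begin{tabular}{lcc}
noise law & $J$ & minimax constant\\ \hline
Gaussian & $1$ & $1.089$\\
density $\cos^2(\pi x/2)$ on $[-1,1]$ & $\pi^2/3-2$ & $0.959$\\
density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$ & $10/7$ & $0.911$\\
uniform, or random signs & $\infty$ & $1/2$
\end{tabular}
\end{center}

Next let $a$ be a random sign plus a small independent Gaussian. As the Gaussian part shrinks, $J$ is finite and tends to infinity. The Fisher information formula then tends to $0$, while the true constant tends to $1/2$. The obstruction is a matrix with about $r$ nonzero rows, filled with an independent copy of the noise. In these rows the signal and the noise are exchangeable, so the best estimate of the signal is $X/2$.

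This example uses at most $r$ rows. Also, when $\sigma$ is known, an $m\times n$ observation can be made square by adding rows of simulated noise. So for $J=\infty$ and known $\sigma$, the minimax error per entry is $(\frac12+o(1))\sigma R/(m\sqrt n)$ under \eqref{regime} for every shape with $r\le m\le n$.

\section{Proofs}\label{proofs}
By scaling we take $\sigma=1$. Constants $C$ may depend on the noise law, $s$ and $\psi$, but not on $n,r,M,\eta,\epsilon$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ and may depend on the parameters held fixed. An event holds \emph{with high probability} if it fails with probability $O(n^{-p})$ for every $p$, uniformly in $M$. We write $\mmse(M\mid V)=\ee\|M-\ee[M\mid V]\|_F^2$.

We compare deterministic sequences of matrices in two ways. We write $B\approx B'$ if $\|B-B'\|\to0$. We write
\[
B\sim B'\quad\text{if}\quad\lambda_{\lceil\delta r\rceil}(B-B')\to0\ \text{ for every }\delta>0 .
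\]
Thus $\sim$ also ignores differences of rank $o(r)$. Call $B$ \emph{tight} if $\lambda_{\lceil\delta r\rceil}(B)=O(1)$ for every $\delta>0$. A sequence with $\|B\|_*=O(r)$ is tight.

By Weyl's inequalities, sums and products of tight sequences are tight and respect $\sim$. Bounded continuous functions of tight symmetric matrices also respect $\sim$. For $(z-x)^{-1}$ with $z\notin\rr$ this follows from the resolvent identity. These functions span a dense subspace of $C_0(\rr)$. Finally, by tightness, cutting a function off far enough from the origin changes the matrix by rank at most $\delta r$.

The lemmas used below are stated and proved in Section~\ref{lemmas}.

\subsection{Proof of Theorem~\ref{lower}}
\begin{proof}
We use three priors. Each lies in the ball $\|M\|_*\le r\sqrt n$ with high probability and has polynomially bounded moments. Projecting an estimator onto the ball does not increase its risk there. So the minimax value of $\ee\|\hat M-M\|_F^2$ is at least $\mmse(M\mid X)-o(1)$.

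\emph{The bound $1/2$.} Fix $\tau\in(0,1)$ and let $k=\lfloor r/(1+\tau)\rfloor$. Let $V$ be a $k\times n$ matrix of independent copies of $a$. Let $M$ have $V$ as its first $k$ rows and zeros elsewhere. Then $\|M\|_*\le\sqrt k\|V\|_F\le r\sqrt n$ with high probability. Write $X_0=V+A_0$ for the first $k$ rows of $X$. Exchangeability gives $\ee[V\mid X]=X_0/2$, so $\mmse(M\mid X)=kn/2$. Let $\tau\to0$.

\emph{The bound $c_*/\sqrt J$.} Let $J<\infty$ and $\lambda>0$. Put $s=(J+\lambda)^{-1/2}$, $\theta=\sqrt{3/2}$ and $k=\lfloor r/(s\theta)\rfloor$. Let $M=s\sqrt n\,H$, with $H$ as in Lemma~\ref{gauss}. Then $\|M\|_*\le r\sqrt n$, and the entries of $M$ have fourth moments $O(r^2/n^2)$. Lemmas~\ref{channel} and~\ref{gauss} give
\[
\mmse(M\mid X)\ge\tfrac43s^2kn-o(rn)=(c_*s-o(1))\,rn .
\]
Let $\lambda\to0$.

\emph{The strict inequality.} Let $J<\infty$. Take $k$ and $V$ as in the first prior, and fill the last $n-k$ rows of $M$ with
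\[
M_1=\sqrt{\tau/n}\ GV,
\]
where $G$ is an independent $(n-k)\times k$ standard Gaussian matrix. The rank of $M$ is at most $k$, and $\|M\|_F^2\le(1+\tau+o(1))kn$ with high probability. So $M$ again lies in the ball with high probability. Let $X_1$ be the last $n-k$ rows of $X$.

Let $\omega_1,\dots,\omega_k$ be the eigenvalues of $\tau VV^T/n$. Then $\ee\sum\omega_l=\tau k$ and $\ee\sum\omega_l^2\le C\tau^2k$. Given $V$, the rows of $M_1$ are independent Gaussian vectors with these covariance eigenvalues. Lemma~\ref{channel} applies to $M_1$ and gives
\begin{equation}\label{bottom}
\mmse(M_1\mid X)\ge\mmse(M_1\mid X_1,V)\ge(n-k)\,\ee\sum_l\frac{\omega_l}{1+(J+1)\omega_l}-o(rn).
\end{equation}
The right side is at least $(\tau-C\tau^2)kn$ for large $n$. The same lemma gives
\begin{align*}
I(V;X_1)&=I(M_1;X_1)-I(M_1;X_1\mid V)\\
&\le\frac{n-k}2\,\ee\sum_l\big(J\omega_l-\log(1+J\omega_l)\big)+o(rn)\le C\tau^2kn .
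\end{align*}
Here we bounded the information in the Gaussian channel by $\frac J2\ee\|M_1\|_F^2$.

Write $V_{ij}=(X_0)_{ij}/2+\xi_{ij}d_{ij}$, where $d_{ij}=|V_{ij}-(A_0)_{ij}|/2$ and $\xi_{ij}=\pm1$. Use a fair coin when $d_{ij}=0$. The signs are i.i.d., uniform, and independent of $(X_0,d)$. Let $\mu_{ij}=\ee[\xi_{ij}\mid X,d]$. By Pinsker's inequality, independence of the signs and data processing,
\[
\sum\ee\mu_{ij}^2\le2I(\xi;X_1\mid X_0,d)\le2I(V;X_1)\le C\tau^2kn .
\]
H\"older's inequality and $|\mu_{ij}|\le1$ now give
\begin{align*}
\mmse(V\mid X)&\ge\sum\ee\,d_{ij}^2(1-\mu_{ij}^2)\\
&\ge\frac{kn}2-\Big(\sum\ee d_{ij}^6\Big)^{1/3}\Big(\sum\ee\mu_{ij}^2\Big)^{2/3}\ge\Big(\frac12-C\tau^{4/3}\Big)kn .
\end{align*}
Adding \eqref{bottom}, we get $\underline C\ge(\frac12+\tau-C\tau^{4/3})/(1+\tau)$. This exceeds $1/2$ for small $\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}
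\begin{proof}
Define
\begin{equation}\label{bdef}
b(\nu)=c_*\ \text{ if }\nu\le2,\qquad b(\nu)=c_*+\sqrt\nu/2\ \text{ if }\nu>2 .
\end{equation}
The infimum of $s\,b(s^{-2})$ over $s\in(J^{-1/2},2]$ is the minimum in the theorem. So it suffices to prove the following, for fixed $s,\psi,\eta$ and a suitable constant $C$. If $\epsilon$ is small enough, then for every sequence $r$ satisfying \eqref{regime},
\begin{equation}\label{goal}
\limsup_n\ \sup_M\ \frac{\ee\|\hat M-M\|_F^2}{rn}\le s\,b(\nu)+C\sqrt\eta .
\end{equation}
We always have $\|\hat M-X\|\le9\hs\sqrt n\le C\|X\|$. Hence we may restrict the expectation to an event of high probability.

\emph{The noise.} Let $\cM=\dil(M)/(s\sqrt n)$ and $\mathcal A=\dil(A)/(s\sqrt n)$. Let $\cM_0$ be $\cM$ with its eigenvalues of modulus at most $\sqrt{r/n}$ replaced by zero. Its rank is $o(n)$. For a coordinate projection $P$, define
\[
Z=P^\perp\mathcal AP,\qquad W=\frac1{s\sqrt n}P^\perp\dil\big(\psi(A)-\ee\psi(A)+\sqrt{s^2-v}\,\Xi\big)P^\perp .
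\]
Let $\cS$ be the range of $P^\perp\cM_0$ and let $\cE=\cS+\operatorname{range}(Z)$. Consider the relation $P\mathcal AP\approx0$ and the relations
\begin{equation}\label{ideal}
\begin{gathered}
Z^TZ\approx\nu P,\qquad P_{\cS}Z\approx0,\qquad\|W\|\le2+o(1),\\
P_{\cE}W^jP_{\cE}\approx\Big(\int x^jd\msc\Big)P_{\cE}\qquad(j\ge1).
\end{gathered}
\end{equation}
Let $P$ be deterministic, of rank $O(r)$. Then each relation holds to any fixed tolerance, except with probability $e^{-\kappa n}$ for some $\kappa>0$. For the relations without $W$, apply the Bernstein and Hoeffding inequalities on nets of the unit spheres of $\cS$ and $\operatorname{range}(P)$. These nets have size $e^{o(n)}$. For the others, apply Lemma~\ref{iso} conditionally on $Z$, which is independent of $W$.

There are $e^{o(n)}$ coordinate projections of rank $O(r)$. By Lemma~\ref{linear}, the projection in Step 4 is one of them with high probability. So each relation holds for that projection too, to any fixed tolerance and with high probability.

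\emph{A deterministic sequence.} Suppose that \eqref{goal} fails for a sequence $\epsilon_l\to0$. For each $l$ we can pick a large $n$, a value of $r$, a matrix $M$ and an outcome of $(A,\Xi)$ with these properties:
\begin{itemize}
\item $\|\hat M-M\|_F^2/(rn)$ exceeds the right side of \eqref{goal};
\item $l\le r\le n/l$, $|\hs-1|\le1/l$, and the conclusions of Lemma~\ref{linear} hold;
\item the relations above hold to tolerance $1/l$ for $j\le l$.
\end{itemize}
Along this deterministic sequence, \eqref{ideal} holds and $\cM\approx\cM_0$. Since $\epsilon_l\to0$, Lemma~\ref{linear}(c) gives
\[
\cY\sim\cM_0+W+Z+Z^T .
\]
We have $\|\cM_0\|_*\le2r/s$. So Lemma~\ref{krylov} gives $\Theta(\cY)\sim\cM+E$, where
\[
\|E\|_*\le Cr,\qquad\|E\|_F^2\le(1+\eta)^2b(\nu)\,2r/s+o(r).
\]

\emph{The last step.} Let $\cN=\dil(M-\bar M)/(s\sqrt n)$. By Lemma~\ref{linear}(a), $\|\cN\|\le6/s$ and $\|\cN\|_*\le Cr$. The argument $\Theta_1$ of $\varphi$ in Step 5 satisfies $\Theta_1\sim\cN+E$. Hence $\hs\varphi(\Theta_1)\sim\varphi(\cN+E)$. Both sides have bounded norm and rank $O(r)$, so their Frobenius distance is $o(\sqrt r)$.

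Let $\varphi_0$ be $\varphi$ with $\eta$ replaced by $0$. Then
\[
\|(\varphi-\varphi_0)(\cN+E)\|_F^2\le\eta\|\cN+E\|_*\le C\eta r .
\]
The map $\varphi_0$ is the Frobenius projection onto $\{B:\|B\|\le6/s\}$, a convex set containing $\cN$. Therefore $\|\varphi_0(\cN+E)-\cN\|_F\le\|E\|_F$. Altogether,
\[
\|\hat M-M\|_F^2\le\tfrac12s^2n\,\|\hs\varphi(\Theta_1)-\cN\|_F^2\le\big(s\,b(\nu)+C\sqrt\eta+o(1)\big)rn .
\]
This is a contradiction if the constant in \eqref{goal} is larger than the one here.
\end{proof}

\subsection{Proofs of the lemmas}\label{lemmas}
The first two lemmas are of a standard kind. See \cite{BGN} for fixed rank, and \cite{PBM,Shmalo} for growing rank.

\begin{lemma}\label{iso}
Let $W=\dil(B)/\sqrt n$, where both dimensions of $B$ are $n-o(n)$. Let the entries of $B$ be i.i.d.\ from a fixed bounded or Gaussian law with mean zero and variance one. Let $\phi$ be continuous, let $\delta>0$, and let $\cE$ be a deterministic subspace of dimension $o(n)$. There is $\kappa>0$ such that for large $n$, except with probability $e^{-\kappa n}$,
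\[
\|W\|\le2+\delta,\qquad\Big\|P_{\cE}\phi(W)P_{\cE}-\Big(\int\phi\,d\msc\Big)P_{\cE}\Big\|\le\delta .
\]
\end{lemma}
\begin{proof}
We use three known facts. First, $\|W\|\to2$ in probability \cite{BS}. Second, $x^T(z-W)^{-1}x\to g(z)$ in probability for fixed $z$ off the real and imaginary axes, uniformly over deterministic unit vectors $x$. This is a case of the anisotropic law in \cite{KY}. So the spectral measure of $W$ at $x$ converges to $\msc$. Third, a convex $O(n^{-1/2})$-Lipschitz function of the entries of $B$ deviates from its median by $\delta$ with exponentially small probability \cite{Ledoux}.

The third fact applies to $\|W\|$. For real $z\ge4$ it also applies to
\[
\max_{\|w\|\le1}\{2w^Tx-w^T(z-W)w\},
\]
which equals $x^T(z-W)^{-1}x$ when $\|W\|\le3$. The functions $(z-\cdot)^{-1}$, $z\ge4$, span a dense subspace of $C[-3,3]$. This gives exponential concentration of $x^T\phi(W)x$ around $\int\phi\,d\msc$. A union bound over a $1/4$-net of the unit sphere of $\cE$ finishes the proof.
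\end{proof}

\begin{lemma}\label{gauss}
Let $H=\theta UV^T$, where $\theta=\sqrt{3/2}$ and $U,V$ are independent uniform orthonormal $k$-frames in $\rr^n$, with $k=o(n)$. If $G$ is standard Gaussian and $Y=H+G/\sqrt n$, then $\mmse(H\mid Y)\ge(\frac43-o(1))k$.
\end{lemma}
\begin{proof}
The posterior mean is equivariant under left and right orthogonal maps. Conjugating by sign matrices shows that it is diagonal when $Y$ is. So if $\hat u_i,\hat v_i$ are the singular vectors of $Y$,
\[
\mmse(H\mid Y)\ge\theta^2k-\ee\sum_i(\hat u_i^TH\hat v_i)^2 .
\]
Write $\dil(H)=\theta(P_+-P_-)$ for projections $P_\pm$ of rank $k$, and let $\cE$ be the range of $P_++P_-$. The eigenvectors of $\dil(Y)$ are $w=(\hat u_i,\pm\hat v_i)/\sqrt2$. By the symmetry between the two signs,
\[
\sum_i(\hat u_i^TH\hat v_i)^2\le\theta^2\sum_w\|P_+w\|^4 .
\]

Let $z\notin\rr$. By Lemma~\ref{iso} and the Schur complement formula, the compression of $(z-\dil Y)^{-1}$ to $\cE$ is $(1/g(z)-\dil H)^{-1}+o(1)$ in norm, in probability. Hence for $\phi\in C_0(\rr)$,
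\[
P_+\phi(\dil Y)P_+=\Big(\int\phi\,d\mu\Big)P_++o(1),
\]
where $\mu$ has Stieltjes transform $g/(1-\theta g)$. The only atom of $\mu$ is at $\theta+1/\theta$, and its mass is $1-\theta^{-2}=1/3$.

Consider the $w$ whose eigenvalues lie in a fixed compact interval $L$. Approximating the indicator of $L$ from above, we see that each has $\|P_+w\|^2\le\mu(L)+o(1)$, and that these numbers add up to at most $(\mu(L)+o(1))k$. Cover $[-4,4]$ by finer and finer intervals. This gives $\sum_w\|P_+w\|^4\le(\frac19+o(1))k$ in probability. The sum never exceeds $k$, so the bound holds in expectation. Finally, $\theta^2(1-\frac19)=\frac43$.
\end{proof}

The next lemma is a form of the channel universality of \cite{LKZ,KXZ}. We need it at the scale $rn$, and with no smoothness beyond $J<\infty$.

\begin{lemma}\label{channel}
Let $J<\infty$ and $t=r/n$. Let $M$ be a random matrix with at most $n^2$ entries, whose fourth moments are uniformly $O(t^2)$. Let $V$ be any side information, with $(M,V)$ independent of the noise. Put $X=M+A$ and $Y_\lambda=\sqrt\lambda M+G$, with $G$ standard Gaussian. Then for fixed $\lambda>0$,
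\begin{align*}
I(M;X\mid V)&=I(M;Y_J\mid V)+o(rn),\\
\mmse(M\mid X,V)&\ge\mmse(M\mid Y_{J+\lambda},V)-o(rn).
\end{align*}
\end{lemma}
\begin{proof}
We first show that for any sequence of pairs $(\xi,V)$ independent of $a$, with $\xi$ real and $\ee\xi^4=O(t^2)$,
\begin{equation}\label{scalar}
I(\xi;\xi+a\mid V)=\tfrac J2\,\ee\Var(\xi\mid V)+o(t).
\end{equation}
Write $\Ent h=\ee h\log h-\ee h\log\ee h$, and $\Ent_V$ for its conditional version. The left side of \eqref{scalar} is $\int\ee\Ent_Vf(z-\xi)\,dz$.

The density $f$ is bounded. Fix a point $z$ where it is positive and differentiable. Then $f(z-\xi)=f(z)(1+\zeta)$, where $|\zeta|\le C_z|\xi|$ and $\ee(\zeta+\xi f'(z)/f(z))^2=o(t)$. Since $(1+\zeta)\log(1+\zeta)=\zeta+\zeta^2/2+O(|\zeta|^3)$ for $\zeta\ge-1$,
\[
\ee\Ent_Vf(z-\xi)=\frac{f'(z)^2}{2f(z)}\,\ee\Var(\xi\mid V)+o(t).
\]

To integrate this we need a majorant. Let $F=\sqrt f$, so that $F'\in L^2$. Let $h_j(z)$ be the average of $F'^2$ over $[z-j\sqrt t,z+j\sqrt t]$. Put $\ell=\max(1,\lceil|\xi|/\sqrt t\rceil)$ and $D=F(z-\xi)-F(z)$. Then $\mathbb P(\ell=j)=O(j^{-4})$, and $D^2\le2t\ell^2h_\ell(z)$ by Cauchy--Schwarz. Let $u=2t\sum_jj^{-2}h_j(z)$, so that $D^2\le\ell^4u$. By Jensen's inequality, Rothaus's inequality \cite[Lemma 5.1.4]{BGL} and the variational formula for entropy,
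\begin{align*}
\ee\Ent_Vf(z-\xi)&\le\Ent\big((F(z)+D)^2\big)\le\Ent(D^2)+2\ee D^2\\
&\le\ee[D^2\log(D^2/u)]+u+\ee D^2\le O(t)\sum_j\frac{1+\log j}{j^2}\,h_j(z).
\end{align*}
As $t\to0$, the last sum converges in $L^1$ to a multiple of $F'^2$, which vanishes almost everywhere on $\{f=0\}$. The generalized dominated convergence theorem gives \eqref{scalar}.

The same formula holds for Gaussian noise of variance $1/J$. Replace the noise entries by such Gaussians one at a time, treating all other observations as side information. By the chain rule and \eqref{scalar}, each replacement changes the mutual information by $o(t)$. The error is uniform because the sequence in \eqref{scalar} was arbitrary. This proves the first claim.

For the second, let $Y'_\lambda$ be a version of $Y_\lambda$ with fresh noise. The derivative in $\lambda$ of the mutual information of a Gaussian channel is half its $\mmse$ \cite{GSV}. Using this, and the first claim twice,
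\begin{align*}
\tfrac\lambda2\mmse(M\mid X,V)&\ge I(M;Y'_\lambda\mid X,V)\\
&=I(M;Y'_\lambda\mid V)+I(M;X\mid V,Y'_\lambda)-I(M;X\mid V)\\
&=I(M;Y'_\lambda\mid Y_J,V)+o(rn)\\
&\ge\tfrac\lambda2\mmse(M\mid Y_{J+\lambda},V)+o(rn).\qedhere
\end{align*}
\end{proof}

We turn to the upper bound. The following lemma explains the extra constraint in Step 1.

\begin{lemma}\label{flat}
Let $\epsilon$ be small, and let $n$ be large given $\epsilon$.
\begin{enumerate}
\item[(a)] With high probability, $\|A\|_\epsilon\le\frac12\epsilon^{1/3}\sqrt n$.
\item[(b)] Suppose that $\|N\|\le6$, $\|N\|_*\le2r$ and $\|N\|_\epsilon\le2\epsilon^{1/3}$. Let $S$ keep at most $\epsilon n$ entries of $N$ in each row and each column, and be zero elsewhere. Then $\|S\|_F^2\le C\epsilon^{1/9}r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) There are at most $(e/\epsilon)^{2k\epsilon n}$ choices for the supports of $F$ and $G$. Given these, each of $F,G,\Gamma$ lies in a unit ball of dimension at most $k\epsilon n$. Also $\|F\Gamma G^T\|_*\le\|F\|_F\|\Gamma\|\|G\|_F$. So $\cD_k$ contains a $6\epsilon$-net in nuclear norm of size $\exp(Ck\epsilon n\log(1/\epsilon))$. For a point $D$ of the net, $\langle A,D\rangle$ is sub-Gaussian with variance proxy $C/k$. A union bound over the nets and over $k$ gives
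\[
\|A\|_\epsilon\le C\sqrt{\epsilon n\log(1/\epsilon)}+6\epsilon\|A\|
\]
with high probability. This proves (a), since $\|A\|\le C\sqrt n$ with high probability.

(b) We have $\|S\|_F^2\le\|N\|_F^2\le12r$. Put $L=\lceil\epsilon^{-4/9}\rceil$, $k=Lr$ and $\tau=L^{-1/4}$. As in \cite{FKV}, sample $k$ columns of $S$ independently, with probabilities proportional to their squared lengths, and rescale each to length $\|S\|_F/\sqrt k$. The resulting matrix $F$ has $\|F\|_F=\|S\|_F$ and $\ee\|FF^T-SS^T\|_F^2\le\|S\|_F^4/k$. Fix a sample with $\|FF^T-SS^T\|_F^2\le144r/L$. Obtain $G$ from $S^T$ in the same way.

Let $\Pi_F=FF^T(FF^T+\tau^2)^{-1}$, define $\Pi_G$ likewise, and put $D=\Pi_FN\Pi_G$. Then $D=F\Gamma G^T$ with $\|\Gamma\|\le6/(4\tau^2)$, and $\|D\|_F^2\le12r$. So $D/(18\sqrt L\,r)\in\cD_k$, where $k\le\epsilon n$ for large $n$. Hence
\[
\|D\|_F^2\le\langle N,D\rangle\le36\epsilon^{1/3}\sqrt L\,r\le C\epsilon^{1/9}r .
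\]
Since $\|(I-\Pi_F)F\|\le\tau/2$, Weyl's inequality gives
\[
\lambda_i((I-\Pi_F)S)\le\tau/2+\lambda_i(SS^T-FF^T)^{1/2}.
\]
By the inequalities of von Neumann and H\"older,
\[
\langle N,(I-\Pi_F)S\rangle\le\tau r+\Big(\sum_i\lambda_i(N)^{4/3}\Big)^{3/4}(144r/L)^{1/4}\le C\epsilon^{1/9}r .
\]
The same bound holds for $\langle N,\Pi_FS(I-\Pi_G)\rangle$. Therefore
\[
\|S\|_F^2=\langle N,S\rangle\le\langle D,S\rangle+C\epsilon^{1/9}r\le\tfrac12\|S\|_F^2+C\epsilon^{1/9}r.\qedhere
\]
\end{proof}

\begin{lemma}\label{linear}
Let $\epsilon$ be small, $\|M\|_*\le r\sqrt n$ and $N=M-\bar M$. With high probability:
\begin{enumerate}
\item[(a)] $\hs=1+o(1)$, $\|N\|\le6\sqrt n$ and $\|N\|_*\le2r\sqrt n$.
\item[(b)] There are $O(r)$ heavy rows and columns.
\item[(c)] On the light block,
\[
Y=M+\psi(A)-\ee\psi(A)+\sqrt{s^2-v}\,\Xi+\Delta+\Delta',
\]
where $\Delta'$ has rank at most one and $\sum_{i\le r}\lambda_i(\Delta)^2\le C\epsilon^{1/9}rn$.
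\end{enumerate}
\end{lemma}
\begin{proof}
(a) With high probability $\|A\|\le(2+o(1))\sqrt n$, and the spectral distribution of $AA^T/n$ is within $o(1)$ of the Marchenko--Pastur law \cite{BS,KY}. As in \cite{Azadkia}, we use Weyl's inequality in the form
\[
\lambda_{i+k}(A)-\|M\|_*/k\le\lambda_i(X)\le\lambda_{i-k}(A)+\|M\|_*/k .
\]
Taking $k=\lceil\sqrt{rn}\rceil$ gives $\hs=1+o(1)$. By Lemma~\ref{flat}(a), $M$ is feasible in Step 1. This gives the bounds in (a), and also $\|N\|_\epsilon\le2\epsilon^{1/3}\sqrt n$.

(b) Put $K=\epsilon^{-9}$. Let $M^c$ be $M$ with its singular values capped at $K\sqrt n$, and write $X^c=M^c+A+\Delta_0$. Let $\mathsf S$ denote soft thresholding of singular values at $K\sqrt n$, and let $D=\mathsf S(X)-\mathsf S(M)$. The rank of $D$ is at most $r/K+r/(K-3)\le3r/K$. Since $\mathsf S$ is a proximal map,
\[
\|D\|_F^2\le\langle A,D\rangle\le3\sqrt n\,\sqrt{3r/K}\,\|D\|_F .
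\]
Moving the threshold for $X$ to $K\hs\sqrt n$ changes $\mathsf S(X)$ by $o(\sqrt{rn})$ in Frobenius norm, and turns $D$ into $-\Delta_0$. Thus $\|\Delta_0\|_F^2\le C\epsilon^9rn$. Note also that
\begin{equation}\label{Nsplit}
N=M^c+\Delta_0+(\bar X-X^c).
\end{equation}
With high probability, for every row $i$,
\begin{equation}\label{rows}
\|A_i\|^2=n+o(n),\qquad\|M^c_i+A_i\|^2=\|M^c_i\|^2+n+o(n).
\end{equation}
So row $i$ is light if $M^c_i$, $(\Delta_0)_i$ and $N_i$ all have length at most $\epsilon^4\sqrt n/4$. The three matrices have squared Frobenius norm $O(rn)$, so there are $O(r)$ heavy rows. Columns are treated in the same way.

(c) Call a row or column \emph{exceptional} if its length in $\Delta_0$ exceeds $\epsilon^4\sqrt n$. There are at most $C\epsilon r$ of these. Since $\|N\|\le6\sqrt n$, they contribute at most $C\epsilon rn$ to $\|N\|_F^2$.

Let row $i$ be light and not exceptional. Then \eqref{rows} gives $\|M_i^c\|^2\le C\epsilon^4n$, and \eqref{Nsplit} gives $\|N_i\|^2\le C\epsilon^4n$. So at most $C\epsilon^2n\le\epsilon n$ entries of $N_i$ exceed $\epsilon$ in modulus. The same holds for columns. Let $N^\flat$ be $N$ with its entries clipped to $[-\epsilon,\epsilon]$. Lemma~\ref{flat}(b), applied to $N/\sqrt n$, shows that the light block of $N-N^\flat$ has squared Frobenius norm at most $C\epsilon^{1/9}rn$.

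Write $\|B\|_{(r)}^2=\sum_{i\le r}\lambda_i(B)^2$. This norm is at most the Frobenius norm, and it does not increase when we pass to a submatrix. With $\circ$ the entrywise product, Taylor's theorem gives, entry by entry,
\[
\big|\psi(A+N)-\psi(A)-N-(\psi'(A)-1)\circ N^\flat\big|\le C|N-N^\flat|+C\epsilon|N| .
\]
On the light block, the right side has squared Frobenius norm at most $C\epsilon^{1/9}rn$.

The matrix $N$ depends on $A$, so we bound $(\psi'(A)-1)\circ N^\flat$ uniformly over all $N$ satisfying (a). Deleting the singular values below $\epsilon\sqrt n$ moves $N$ by at most $\sqrt{2\epsilon rn}$ in Frobenius norm, and leaves rank at most $2r/\epsilon$. The matrices of rank at most $k$ and Frobenius norm one have a $\delta$-net of size $(9/\delta)^{(2n+1)k}$ \cite[Lemma 3.1]{CP}. So the possible $N$ have a $C\sqrt{\epsilon rn}$-net of size $\exp(Crn\epsilon^{-1}\log(1/\epsilon))$. By the same bound, $\|B\|_{(r)}\le2\max\langle B,B'\rangle$, where $B'$ runs over $e^{Crn}$ fixed matrices of Frobenius norm one.

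For fixed $N$ and $B'$, the variable $\langle(\psi'(A)-1)\circ N^\flat,B'\rangle$ is centered and sub-Gaussian with variance proxy $C\epsilon^2$. Take a union bound, and use that $N\mapsto N^\flat$ is $1$-Lipschitz. With high probability,
\[
\sup_N\|(\psi'(A)-1)\circ N^\flat\|_{(r)}^2\le C\epsilon\log(1/\epsilon)\,rn .
\]
This proves (c) when $\hs$ is replaced by $1$ in Step 3, since $\ee\psi(A)$ is a constant matrix.

Finally let $\psi_\rho(x)=\rho\psi(x/\rho)$ and $d=\psi_{\hs}-\psi=\int_1^{\hs}\partial_\rho\psi_\rho\,d\rho$. The Lipschitz constant of $d$ is $o(1)$, so $\|d(A+N)-d(A)\|_F=o(\sqrt{rn})$. With high probability, the centered matrices $\partial_\rho\psi_\rho(A)-\ee\,\partial_\rho\psi_\rho(A)$ have norm at most $C\sqrt n$ for all $\rho\in[\frac12,2]$; it is enough to check this on a grid of mesh $1/n$. So $d(A)$ is a constant matrix plus a matrix of norm $o(\sqrt n)$. Also $\|(\hs-1)\Xi\|=o(\sqrt n)$. We put the constant matrices into $\Delta'$ and all other errors into $\Delta$.
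\end{proof}

The next lemma is where the constant $c_*$ and the condition $J\le2$ enter. The matrices in it need not commute.

\begin{lemma}\label{ineq}
Let $\cM=\left(\begin{smallmatrix}*&B^T\\B&S\end{smallmatrix}\right)$ be symmetric and let $H=BB^T/\nu$. Let $q_0=(1-S^{-2})\mathbf 1\{|S|\ge1+\eta\}$, and define
\begin{equation}\label{SE}
e_t=1-q_t,\qquad e_{t+1}=(1+H+Sq_tS)^{-1}.
\end{equation}
For $0\preceq e\preceq1$, put $\alpha=I\oplus(1-e)$ and $\cL(e)=\tr\cM^2-\tr(\cM\alpha\cM\alpha)$. Then, with $b$ as in \eqref{bdef},
\[
\cL(e_T)\le(1+\eta)(1+1/T)\,b(\nu)\,\|\cM\|_* .
\]
\end{lemma}
\begin{proof}
The function $\cL$ is increasing for $\preceq$, and $\cL(\kappa e)\ge\kappa\cL(e)$ for $0\le\kappa\le1$. Divide $\cM$ by $1+\eta$, and start the recursion at $e_0=\min(1,S^{-2})$ for the new $S$. This can only increase each $e_t$. So it suffices to prove the bound without the factor $1+\eta$ for this starting point.

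\emph{Convergence.} Now $1+Sq_0S=e_0^{-1}$, so $e_1\preceq e_0$. Hence $e_t$ decreases to a positive definite limit $e=1-q$, with
\begin{equation}\label{fixed}
H+SqS=q/e,\qquad SeS\preceq Se_tS\preceq1 .
\end{equation}
We claim that $e\succeq\frac t{t+1}e_t$. This is clear for $t=0$. If it holds for $t$, then
\[
e^{-1}-e_{t+1}^{-1}=S(e_t-e)S\preceq\frac{Se_tS}{t+1}\preceq\frac1{t+1}\preceq\frac{e_{t+1}^{-1}}{t+1},
\]
which is the claim for $t+1$. Thus $\cL(e_T)\le(1+1/T)\cL(e)$. Moreover $\cL(e)=\langle\cM,\cM-\alpha\cM\alpha\rangle$. So it remains to show that
\begin{equation}\label{bias}
\cM-\alpha\cM\alpha=\begin{pmatrix}0&B^Te\\eB&\frac12(\Omega+\Omega^T)\end{pmatrix},\qquad\Omega=(1+q)Se,
\end{equation}
has operator norm at most $b(\nu)$.

\emph{A bound for $Se^2S$.} Call a nonnegative function $\phi$ of $q$ \emph{admissible} if $S\phi S\preceq\phi/e$. By \eqref{fixed}, $q$ and $e$ are admissible. Nonnegative combinations of admissible functions are admissible. For $\phi>0$, admissibility says that $\|\phi^{1/2}S(e/\phi)^{1/2}\|\le1$. Transposing shows that $e/\phi$ is then admissible too. Hence the following are admissible, in turn:
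\[
1+3q,\qquad\frac e{1+3q},\qquad h:=3q+\frac14+\frac34\cdot\frac e{1+3q}=\frac{1+3q+9q^2}{1+3q},\qquad\frac eh .
\]
Since $1-eh=q(1-3q)^2/(1+3q)\succeq0$, we have $e^2\preceq e/h$. Therefore $Se^2S\preceq1/h$.

\emph{The norm.} Use $(1+q)^2=4q+e^2$ and \eqref{fixed}. They give
\begin{equation}\label{key}
4eHe+\Omega^T\Omega=4qe+eSe^2Se\preceq4qe+\frac{e^2}h\preceq\frac{32}{27}.
\end{equation}
The last step involves only functions of $q$. With $x=3q$, it follows from the identity
\[
\frac{32}{27}-4qe-\frac{e^2}h=\frac{(x-1)^2(12x^2-3x+5)}{27(1+x+x^2)} .
\]

Let $\nu\le2$, so that $2BB^T\preceq4H$. For a unit vector $(y_0,y)$, Cauchy--Schwarz and \eqref{key} give
\begin{align*}
|2y_0^TB^Tey+y^T\Omega y|&\le\sqrt{2\|y_0\|^2+\|y\|^2}\,\sqrt{2\|B^Tey\|^2+\|\Omega y\|^2}\\
&\le c_*\|y\|\sqrt{2-\|y\|^2}\le c_* .
\end{align*}
So \eqref{bias} has norm at most $c_*$. For any $\nu$, \eqref{key} gives $\|\Omega\|\le c_*$, and \eqref{fixed} gives $\|eB\|^2\le\nu\|qe\|\le\nu/4$. So \eqref{bias} has norm at most $c_*+\sqrt\nu/2$.
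\end{proof}

\begin{lemma}\label{krylov}
Consider deterministic sequences with $r\to\infty$. Let $P=\Phi_0\Phi_0^T$ be a coordinate projection, let $W=P^\perp WP^\perp$ be symmetric, and let $Z=P^\perp ZP$. Let $\cM$ be symmetric with $\|\cM\|_*=O(r)$. Let $\operatorname{range}(P^\perp\cM)\subset\cS\subset\operatorname{range}(P^\perp)$ and $\cE=\cS+\operatorname{range}(Z)$. Suppose that \eqref{ideal} holds and that $\cY$ is symmetric with $\cY\sim\cM+W+Z+Z^T$. Then $\Theta(\cY)\sim\cM+E$ for a symmetric $E$ with
\[
\|E\|_*\le2\|\cM\|_*,\qquad\|E\|_F^2\le(1+\eta)^2b(\nu)\|\cM\|_*+o(r).
\]
\end{lemma}
\begin{proof}
Put $\mathcal W=W+Z+Z^T$. We first assume that $\|\cM\|\le K$ for a fixed $K$ and that $\cY=\cM+\mathcal W$. Let $S=P^\perp\cM P^\perp$ and $B=P^\perp\cM P$. Then $\cY_1=S+W$ and $\Phi_1=(B+Z)\Phi_0$.

\emph{Expansions.} Say that a matrix $F$ has expansion $(x;x_0,x_1,\dots)$ if
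\[
F\approx x+\sum_{j\ge0}U_j(W)x_j .
\]
Here $x=Px$ is bounded, the columns of $x_j$ lie in $\cE$, and $\|x_j\|$ decays geometrically in $j$, uniformly along the sequence. Such series converge uniformly, because $\|U_j(W)\|\le(j+1)(1+o(1))^j$. By \eqref{ideal} and the orthonormality of the $U_j$, two such matrices satisfy
\begin{equation}\label{gram}
F^T\tilde F\approx x^T\tilde x+\sum_jx_j^T\tilde x_j .
\end{equation}
Let $F^\uparrow$ have expansion $(0;Zx,x_0,x_1,\dots)$, and let $F^\downarrow$ have expansion $(Z^Tx_0;x_1,x_2,\dots)$. The recursion for the $U_j$ gives $\mathcal WF\approx F^\uparrow+F^\downarrow$. By \eqref{gram}, $F^TF^\uparrow\approx(F^\downarrow)^TF$. Hence
\begin{equation}\label{onsager}
F^T\mathcal WF\approx F^TF^\downarrow+(F^\downarrow)^TF .
\end{equation}

\emph{Step 4 removes the noise.} By induction, $\Phi_t$ has expansion
\[
(0;S^{t-1}\Phi_1,\dots,S\Phi_1,\Phi_1,0,\dots)\qquad(t\ge1).
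\]
Since $Z^TS\approx0$ and $Z^T\Phi_1\approx\nu\Phi_0$, we get $\Phi^\downarrow\approx\Phi'$.

An eigenvector $w$ of $\cY_1$ whose eigenvalue $y$ lies in the support of $\chi$ satisfies
\[
w=(y-W)^{-1}Sw=\sum_jg(y)^{j+1}U_j(W)Sw .
\]
So $Q$ has an expansion with $x=0$ and $x_j=S\,(g^{j+1}\chi)(\cY_1)$. It follows that $Q^\downarrow\approx Q'$.

Let $G=(\Phi_0,\ U_0(W)Z\Phi_0/\nu,\ \dots,\ U_{T-1}(W)Z\Phi_0/\nu)$. By \eqref{gram} and $\nu\ge1/4$,
\[
G^T\Phi\approx I,\qquad G^TQ\approx0,\qquad\|G\|^2\le4+o(1).
\]
Therefore $\Phi^T(I-Q)\Phi\succeq\Phi^T(I-Q)^2\Phi\succeq\frac14-o(1)$. So the inverse in Step 4 is eventually a true inverse, and $\Lambda$ is bounded. Hence $\Pi$ has an expansion, with $\Pi^\downarrow\approx\Pi'$. As $\Pi$ is symmetric, \eqref{onsager} gives
\begin{equation}\label{ThetaM}
\Theta(\cY)\approx\Pi\cM\Pi .
\end{equation}
From the formula for $\Pi$ we also have $y^T(I-\Pi)y=\min_z(y-\Phi z)^T(I-Q)(y-\Phi z)$. Thus
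\begin{equation}\label{short}
0\preceq I-\Pi\preceq I-Q\preceq I,\qquad(I-\Pi)\Phi=0 .
\end{equation}

\emph{The part of $\cS$ that $\Pi$ retains.} Define $q_t,e_t$ on $\cS$ as in Lemma~\ref{ineq}. We construct bounded maps $w_t:\cS\to\rr^{2n}$, for $0\le t\le T$, such that
\begin{equation}\label{wt}
P_{\cS}w_t\approx q_t,\qquad w_t^Tw_t\approx q_t,\qquad(I-\Pi)w_t\approx0 .
\end{equation}
Let $D=S^{-1}\mathbf 1\{|S|\ge1+\eta\}$ and $w_0=\sum_jU_j(W)D^jq_0$. The first two relations follow from \eqref{gram}. Next, $\cY_1w_0\approx w_0(S+D)$. Approximating $\chi$ by polynomials gives $Qw_0\approx w_0\chi(S+D)=w_0$. With \eqref{short}, this gives the third relation.

If $F$ has expansion $(0;x_0,x_1,\dots)$, let $F^+$ have expansion $(0;Sx_0,x_0,x_1,\dots)$. Then $w_0^+\approx w_0S$, and $\Phi_t^+\approx\Phi_{t+1}$ for $t\ge1$. Define
\[
w_{t+1}=\big((B+Z)B^T/\nu+w_t^+S\big)e_{t+1}.
\]
Up to $\approx$, this is a combination of $w_0,\Phi_1,\dots,\Phi_{t+1}$ with bounded matrix coefficients on the right. So the third relation holds. By \eqref{gram} and \eqref{SE},
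\begin{align*}
P_{\cS}w_{t+1}&\approx(H+Sq_tS)e_{t+1}=q_{t+1},\\
w_{t+1}^Tw_{t+1}&\approx q_{t+1}^2+e_{t+1}(H+Sq_tS)e_{t+1}=q_{t+1}.
\end{align*}
This proves \eqref{wt}. Consequently,
\[
P_{\cS}(I-\Pi)P_{\cS}\approx(P_{\cS}-w_T)^T(I-\Pi)(P_{\cS}-w_T)\preceq(P_{\cS}-w_T)^T(P_{\cS}-w_T)\approx e_T .
\]
Also $(I-\Pi)P=0$. So the compression of $\Pi$ to $\operatorname{range}(P)\oplus\cS$ is at least $I\oplus q_T-o(1)$. This space contains the range of $\cM$.

Put $E=\Pi\cM\Pi-\cM$. Then $\|E\|_*\le2\|\cM\|_*$. Since $0\preceq\Pi\preceq I$ and $\|\cM\|_F^2=O(r)$,
\begin{equation}\label{Ebound}
\|E\|_F^2\le\tr\cM^2-\tr(\cM\Pi\cM\Pi)\le\cL(e_T)+o(r)\le(1+\eta)^2b(\nu)\|\cM\|_*+o(r),
\end{equation}
where the last step is Lemma~\ref{ineq}.

\emph{The general case.} Let $\cM_K$ be $\cM$ with its eigenvalues of modulus above $K$ replaced by zero. For each fixed $K$, \eqref{ThetaM} and \eqref{Ebound} hold for the signal $\cM_K$ and the data $\cM_K+\mathcal W$. The leading constant does not depend on $K$, so they still hold when $K\to\infty$ slowly enough. Then $\cM-\cM_K$ has rank $o(r)$, and so $\cY\sim\cM_K+\mathcal W$. The map $\Theta$ is built from a fixed number of sums, products and bounded continuous functions of tight matrices. Therefore
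\[
\Theta(\cY)\sim\Theta(\cM_K+\mathcal W)\approx\cM_K+E\sim\cM+E.\qedhere
\]
\end{proof}

\end{document}
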